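# Calibration of Holdout Predictive Checks by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model check is easy to interpret when its $p$-value is uniform under a correct model. Moran, Blei and Ranganath showed that the holdout predictive check (HPC) has this property in large samples. Existing proofs approximate the conditional distribution of a replicated diagnostic, derive a formula for the $p$-value, and match two variances. We give a proof that needs none of these steps. The $k$th moment of the $p$-value is the probability that the holdout diagnostic is the smallest among itself and $k$ replicates. After a common shift, these $k+1$ numbers are asymptotically independent and identically distributed. The probability therefore tends to $1/(k+1)$, the $k$th moment of the uniform distribution. The argument also covers non-Gaussian diagnostics and checks computed from a fixed number of replicates.

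## 1 Introduction

Predictive checks let a Bayesian modeler compare real data with data simulated from a fitted model. The holdout predictive check (HPC) of Moran et al. (2024) fits the model to one sample and makes the comparison on a second. Their main theorem says that, under a correct model, the resulting $p$-value is asymptotically uniform. In this paper we prove that theorem by symmetry.

Why should the $p$-value be uniform? If the true parameter were drawn from the prior, the answer would be immediate. The holdout sample and the simulated samples would be exchangeable, and no rank would be more likely than another. But the theorem concerns a *fixed* true parameter, and there exchangeability fails, even in the limit. In the Gaussian example below, a simulated mean has three times the variance of the holdout mean.

The symmetry can be restored, because ranks do not change when the same quantity is subtracted from every diagnostic. We subtract the value of the diagnostic predicted at the center of the posterior. The principle is this: "Seen from the center of the posterior, the true parameter looks like one more posterior draw." After the shift, the holdout diagnostic looks like one more replicate, and calibration follows by counting.

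Section 2 expresses the moments of the $p$-value through ranks and gives an example. Section 3 states the theorem and explains its conditions. Section 4 compares the proof with earlier ones, and Section 5 concludes. The complete proof of the theorem is Appendix A.1.

### 1.1 Related work

The calibration theorem is due to Moran et al. (2024, Theorem 1) and, independently, Li and Huggins (2022, Theorem 3.1). Both proofs adapt the Gaussian calculation of Robins et al. (2000). Li and Huggins also obtain rates and results under misspecification, which we do not pursue. More recently, Dutta and Moran (2026) give a calibration theorem for general reference distributions. It assumes a conditional central limit theorem and then matches centering and scale.

Our ingredients come from two other literatures. The uniform rank of a prior draw among posterior draws is the basis of simulation-based calibration (Cook et al., 2006; Talts et al., 2018), and Modrák et al. (2023) relate its discrete and continuous versions. Those results average over the prior. The link between ranks and the moments of a uniform variable is as old as the table experiment of Bayes (1763).

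Separately, Hoeffding (1952) used independent replicates to replace a conditional limit by an unconditional one. Bücher and Kojadinovic (2019) develop this device for the bootstrap, where it is also customary to center replicates at the estimate. We borrow these ideas, but none of these papers' theorems. Our contribution is to combine them into a direct proof for the HPC at a fixed parameter.

## 2 Holdout Predictive Checks and Ranks

Consider a model $f(\cdot\,;\theta)$ with a prior on $\Theta\subset\mathbb R^D$, and a real-valued diagnostic $d$. The observed data $\mathbf y^{\rm obs}$ and holdout data $\mathbf y^{\rm new}$ are independent samples of size $n$ from $f(\cdot\,;\theta_0)$.

**Definition 1** (Moran et al., 2024). Draw $\theta$ from the posterior $\mathrm p(\cdot\mid\mathbf y^{\rm obs})$, and then a sample $\mathbf y^{\rm rep}$ of size $n$ from $f(\cdot\,;\theta)$. The HPC $p$-value is
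$$
p_{\rm hpc}=\Pr\{d(\mathbf y^{\rm rep})\ge d(\mathbf y^{\rm new})\mid \mathbf y^{\rm obs},\mathbf y^{\rm new}\}.
$$

Repeat this simulation $k$ times, independently given the data, to obtain $(\theta_j,\mathbf y^{(j)})$ for $j=1,\dots,k$. Write $\mathbf y^{(0)}=\mathbf y^{\rm new}$, so that $\mathbf y^{(j)}\sim f(\cdot\,;\theta_j)$ also for $j=0$. Given the data, the $k$ events $\{d(\mathbf y^{(j)})\ge d(\mathbf y^{(0)})\}$ are independent, each with probability $p_{\rm hpc}$. Hence
$$
\mathrm E\,[p_{\rm hpc}^k]=\Pr\Big\{d(\mathbf y^{(0)})=\min_{0\le j\le k}d(\mathbf y^{(j)})\Big\}. \tag{1}
$$
The uniform distribution has $k$th moment $1/(k+1)$. So the check is calibrated when the holdout sample has its fair chance of being the smallest.

### 2.1 Example

Take the model $N(\theta,1)$, a flat prior, and $d(\mathbf y)=\bar y$. The holdout mean has variance $1/n$, while each replicated mean has variance $3/n$. Now subtract the observed mean:
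$$
\bar y^{(j)}-\bar y^{\rm obs}=(\theta_j-\bar y^{\rm obs})+(\bar y^{(j)}-\theta_j),\qquad j=0,\dots,k.
$$
All $2(k+1)$ terms in parentheses are independent $N(0,1/n)$ variables. The shifted means are therefore i.i.d., and (1) equals $1/(k+1)$. The $p$-value is exactly uniform for every $n$. The general proof shows that the same picture holds in the limit.

## 3 The limiting distribution of the $p$-value

Let $\theta_0$ be interior to $\Theta$, with positive definite Fisher information $I=I(\theta_0)$. We write $\leadsto$ for convergence in distribution and $\|\cdot\|$ for total variation distance. We assume the following.

1. **Diagnostic.** The asymptotic mean $\nu(\theta)$ is differentiable at $\theta_0$, with gradient $\dot\nu$. For each fixed $h\in\mathbb R^D$, when $\mathbf y$ is sampled at $\theta=\theta_0+h/\sqrt n$,
$$
\sqrt n\,\{d(\mathbf y)-\nu(\theta)\}\leadsto N(0,\sigma^2),\qquad \sigma=\sigma(\theta_0)>0.
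$$
2. **Posterior.** For some statistic $\hat\theta=\theta(\mathbf y^{\rm obs})$,
$$
\delta_n:=\big\|\mathrm p(\cdot\mid\mathbf y^{\rm obs})-N(\hat\theta,I^{-1}/n)\big\|\to0\quad\text{in probability.}
$$
3. **Center.** $\sqrt n\,(\hat\theta-\theta_0)\leadsto N(0,I^{-1})$.

**Theorem 1** (Moran et al., 2024). *Under Conditions 1–3, $p_{\rm hpc}\leadsto\mathrm{Uniform}[0,1]$, and*
$$
p_{\rm hpc}=1-\Phi(Q)+o_P(1),\qquad Q\sim N(0,1),
$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix A.1. The variable $Q$ depends on $n$. If $p_{\rm hpc}$ has atoms, our $Q$ uses an auxiliary random number, as an exactly normal variable must when the data are discrete.

The same argument gives three further conclusions, proved in Appendix A.2.

**Corollary 1.** *Assume Conditions 1–3.*

*(a) The expansion in Theorem 1 also holds with $Q$ replaced by the asymptotically standard normal variable*
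$$
Q_n^*=\frac{\sqrt n\,\{d(\mathbf y^{\rm new})-\nu(\theta_0)-\dot\nu^\top(\hat\theta-\theta_0)\}}{(\sigma^2+\dot\nu^\top I^{-1}\dot\nu)^{1/2}}.
$$

*(b) For fixed $R$, the Monte Carlo $p$-value $R^{-1}\sum_{j=1}^R\mathbf 1\{d(\mathbf y^{(j)})\ge d(\mathbf y^{\rm new})\}$ is asymptotically uniform on $\{0,1/R,\dots,1\}$.*

*(c) Theorem 1 and part (b) remain true if $N(0,\sigma^2)$ in Condition 1 is replaced by any fixed distribution without atoms.*

### 3.1 The regularity conditions

Conditions 1–3 record what the original proof uses. In two places this is more than the displayed assumptions of Moran et al. say.

First, they display asymptotic normality of $d$ at a fixed parameter. Their proof applies it, with variance $\sigma^2(\theta_0)$, at a parameter drawn from the posterior, which moves with $n$. Condition 1 is the usual way to justify that step. We use its local form only to derive (3) below, which is that very step. A reader who prefers to assume the step directly can omit the derivation.

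Second, they display only $\sqrt n(\hat\theta-\theta_0)=O_P(1)$, and their proof then invokes Condition 3. Li and Huggins assume this normal limit explicitly, in their Assumption A3(a). In a regular model the two formulations are equivalent, whatever the prior.

**Proposition 1.** *Suppose that under $\theta_0$, for each fixed $h$,*
$$
\Lambda_n(h):=\log\frac{f(\mathbf y^{\rm obs};\theta_0+h/\sqrt n)}{f(\mathbf y^{\rm obs};\theta_0)}=h^\top\Delta_n-\tfrac12h^\top Ih+o_P(1),\qquad \Delta_n\leadsto N(0,I).
$$
*Then Condition 2 and $\sqrt n(\hat\theta-\theta_0)=O_P(1)$ imply Condition 3.*

This expansion is local asymptotic normality. It holds in every i.i.d. model that is differentiable in quadratic mean at $\theta_0$, with $I$ the variance of the score (van der Vaart, 1998, Theorem 7.2). We prove the proposition in Appendix A.3.

Neither clarification is a cost of our method. Appendix B shows that the conclusion is false if either condition is weakened to its literal displayed form, so every proof needs more than those displays.

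## 4 A comparison of proofs

The earlier route has two stages. The first holds the data fixed. It approximates the law of the replicated diagnostic, integrates over the posterior, computes a conditional mean and variance, and evaluates the approximation at the holdout diagnostic. Because that threshold is random, a rigorous version needs an approximation that is uniform in the threshold. The second stage lets the data vary. It finds the sampling distribution of the conditional mean and checks that its variance equals the conditional variance from the first stage.

Identity (1) replaces both stages with one ordinary weak limit, in which the holdout sample and the replicates are treated alike. There is no random distribution function to approximate and no random threshold at which to evaluate it. No Gaussian integral or variance is computed. We do not even need to identify the limit, only to know that its coordinates are i.i.d. and have no atoms.

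## 5 Discussion

We proved that the HPC is calibrated by showing that the holdout diagnostic is asymptotically as likely to be the smallest as any replicate. The proof separates the roles of the assumptions. Conditions 2 and 3 put the true parameter on the same footing as a posterior draw. Differentiability of $\nu$ turns the recentering of parameters into a common shift of diagnostics. Normality of the diagnostic serves only to rule out ties.

A natural next question concerns hierarchical models, where the posterior of a local variable need not concentrate. Identity (1) still holds there, but a different source of symmetry would be needed.

## References

Bayes, T. (1763). An essay towards solving a problem in the doctrine of chances. *Phil. Trans. R. Soc. Lond.* 53, 370–418.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32, 1145–1165.

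Cook, S. R., Gelman, A. and Rubin, D. B. (2006). Validation of software for Bayesian models using posterior quantiles. *J. Comput. Graph. Statist.* 15, 675–692.

Dutta, S. and Moran, G. E. (2026). Aggregated posterior predictive checks for generative modeling. arXiv:2609.20999.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Li, J. and Huggins, J. H. (2022). Calibrated model criticism using split predictive checks. arXiv:2203.15897.

Modrák, M. et al. (2023). Simulation-based calibration checking for Bayesian computation: the choice of test quantities shapes sensitivity. arXiv:2211.02383.

Moran, G. E., Blei, D. M. and Ranganath, R. (2024). Holdout predictive checks for Bayesian model criticism. *J. R. Stat. Soc. B* 86, 194–214. arXiv:1908.00882.

Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of P values in composite null models. *J. Amer. Statist. Assoc.* 95, 1143–1156.

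Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139, 3921–3927.

Talts, S., Betancourt, M., Simpson, D., Vehtari, A. and Gelman, A. (2018). Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

## Appendix A: Proofs

### A.1 Proof of calibration

**Notation.** Set $f(\cdot\,;\theta)=f(\cdot\,;\theta_0)$ for $\theta\notin\Theta$. Replacing $\nu$ by its tangent at $\theta_0$ changes the variable in Condition 1 by $o(1)$ for each $h$, and does not affect $p_{\rm hpc}$. So we take $\nu$ to be affine. Let $\psi_n(t,h)$ be the characteristic function of the variable in Condition 1, and let $\psi(t)$ be its limit.

**Proof of Theorem 1.** Fix $k\ge1$. We show that the probability in (1) tends to $1/(k+1)$.

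*Shift.* By Condition 2, that probability changes by at most $k\,\mathrm E\,\delta_n\to0$ if we replace the posterior draws with
$$
\theta_j=\hat\theta+U_j/\sqrt n,
$$
where $U_1,\dots,U_k$ are i.i.d. $N(0,I^{-1})$ and independent of the data. Define $U_0$ by the same equation with $j=0$. Then $U_0,\dots,U_k$ are independent, and $U_0\leadsto N(0,I^{-1})$ by Condition 3. Since $\nu$ is affine,
$$
S_j:=\sqrt n\,\{d(\mathbf y^{(j)})-\nu(\hat\theta)\}=\dot\nu^\top U_j+\sqrt n\,\{d(\mathbf y^{(j)})-\nu(\theta_j)\},\qquad j=0,\dots,k. \tag{2}
$$
The event in (1) is $\{S_0=\min_jS_j\}$.

*Limit.* Given $U_0,\dots,U_k$, the last terms in (2) are independent, with characteristic functions $\psi_n(\cdot,h_j)$, where $h_j=U_j-U_0$. For every $t$,
$$
\mathrm E\,|\psi_n(t,h_j)-\psi(t)|\to0. \tag{3}
$$
For $j=0$ this is Condition 1 at $h=0$. For $j\ge1$, the variable $h_j$ is tight, and its density is bounded by the maximum $C$ of the density of $U_j$. The left side of (3) is thus at most
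$$
C\int_{|h|\le M}|\psi_n(t,h)-\psi(t)|\,dh+2\Pr(|h_j|>M).
$$
Let $n\to\infty$, using bounded convergence, and then let $M\to\infty$.

All factors below have modulus at most one, so (3) and the independence of the $U_j$ give
$$
\mathrm E\prod_{j=0}^k e^{it_jS_j}
=\mathrm E\prod_{j=0}^k e^{it_j\dot\nu^\top U_j}\,\psi_n(t_j,h_j)
\;\longrightarrow\;\prod_{j=0}^k\psi(t_j)\,\mathrm E\,e^{it_j\dot\nu^\top U_1}.
$$
Therefore
$$
(S_0,\dots,S_k)\leadsto(Z_0,\dots,Z_k),\qquad Z_0,\dots,Z_k\ \text{i.i.d.} \tag{4}
$$
The common law has no atoms, because it is a convolution with the limit law in Condition 1.

*Count.* The $Z_j$ are almost surely distinct, and each is equally likely to be the smallest. By (1), (4) and the portmanteau theorem,
$$
\mathrm E\,[p_{\rm hpc}^k]\to\frac1{k+1}=\int_0^1u^k\,du.
$$
Polynomials are dense in $C[0,1]$, so $p_{\rm hpc}\leadsto\mathrm{Uniform}[0,1]$.

The expansion is a restatement of this limit. Let $F_n$ be the distribution function of $p_{\rm hpc}$, and given the data draw $V$ uniformly from $[F_n(p_{\rm hpc}-),F_n(p_{\rm hpc})]$. This randomized probability integral transform is exactly uniform on $[0,1]$ (see Rüschendorf, 2009). Since the limit of $F_n$ is continuous, $|V-p_{\rm hpc}|\le\sup_{u\in[0,1]}|F_n(u)-u|\to0$. Take $Q=\Phi^{-1}(1-V)$. ∎

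### A.2 Proof of Corollary 1

The replacement of posterior draws in Appendix A.1 costs $o(1)$ in total variation, so (4) also holds for the original draws.

(a) Let $G(z)=\Pr(Z_0\ge z)$, a continuous function. Two replicates are independent given the data, so, as in Hoeffding (1952),
$$
\mathrm E\,\{p_{\rm hpc}-G(S_0)\}^2
=\mathrm E\prod_{j=1}^2\big[\mathbf 1\{S_j\ge S_0\}-G(S_0)\big]
\to\mathrm E\prod_{j=1}^2\big[\mathbf 1\{Z_j\ge Z_0\}-G(Z_0)\big].
$$
Given $Z_0$, the last two factors are independent with mean zero, so the limit is zero. Finally, $Z_0\sim N(0,\sigma^2+\dot\nu^\top I^{-1}\dot\nu)$. Hence $G(S_0)=1-\Phi(Q_n^*)$ and $Q_n^*\leadsto N(0,1)$.

(b) Apply (4) with $k=R$. Ties have probability zero, and the rank of $Z_0$ among $Z_0,\dots,Z_R$ is uniform.

(c) The proofs of Theorem 1 and part (b) use only that the limit law in Condition 1 has no atoms. ∎

### A.3 Proof of Proposition 1

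Put $A_n=\sqrt n(\hat\theta-\theta_0)$ and $B_n=IA_n-\Delta_n$, both tight. It suffices to show that $B_n=o_P(1)$.

Let $w$ be the Lebesgue density of the absolutely continuous part of the prior. The corresponding part of the posterior of $h=\sqrt n(\theta-\theta_0)$ has density
$$
q_n(h)=c_n\,w(\theta_0+h/\sqrt n)\,e^{\Lambda_n(h)},
$$
where $c_n$ does not depend on $h$. If $g_n$ is the $N(A_n,I^{-1})$ density, Condition 2 gives $\mathrm E\int|q_n-g_n|\to0$.

Let $H$ be standard normal in $\mathbb R^D$ and independent of the data. Its density is bounded, so $q_n(\pm H)-g_n(\pm H)=o_P(1)$. Tightness of $A_n$ gives $1/g_n(\pm H)=O_P(1)$. Thus $q_n(\pm H)/g_n(\pm H)\to1$ in probability. The expansion of $\Lambda_n$ holds at $\pm H$, by Fubini's theorem and bounded convergence. Taking logarithms and subtracting the two signs, we obtain
$$
\rho(H/\sqrt n)=H^\top B_n+o_P(1),\qquad \rho(x)=\tfrac12\log\frac{w(\theta_0+x)}{w(\theta_0-x)}, \tag{5}
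$$
where we set $\rho(x)=0$ if either density vanishes.

The left side of (5) is $o_P(1)$. This is immediate if $w$ is continuous and positive at $\theta_0$. In general, fix a positive integer $K$, and put $m=\lceil n/K^2\rceil$ and $s=\sqrt{m/n}\in[1/K,1]$. The density of $sH$ is at most $K^D$ times that of $H$. So (5), at sample size $m$, also holds with $sH$ in place of $H$:
$$
\rho(H/\sqrt n)=\rho(sH/\sqrt m)=s\,H^\top B_m+o_P(1).
$$
The sequence $(H^\top B_m)_{m\ge1}$ is tight, $s\to1/K$, and $K$ is arbitrary. This proves the claim.

It follows that $H^\top B_n=o_P(1)$. Given the data, this variable is $N(0,|B_n|^2)$, so $B_n=o_P(1)$. ∎

## Appendix B: Details for Section 3.1

Both examples use the prior $N(0,1)$ and the true parameter $\theta_0=0$.

**Normality at each fixed parameter is not enough.** We adapt Hodges' superefficiency construction (van der Vaart, 1998, Chapter 8). Take the model $N(\theta,1)$, for which Conditions 2 and 3 hold. Let $g(z)=\Phi^{-1}(2\Phi(|z|)-1)$ for $z\ne0$. This is a strictly increasing function of $|z|$ that preserves the standard normal law. Define
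$$
d(\mathbf y)=\begin{cases}g(\sqrt n\,\bar y)/\sqrt n,&0<|\bar y|\le n^{-1/4},\\ \bar y,&\text{otherwise.}\end{cases}
$$
Then $\sqrt n\{d(\mathbf y)-\theta\}\leadsto N(0,1)$ at every fixed $\theta$.

Under $\theta_0$, the pair $\sqrt n(\bar y^{\rm new},\bar y^{\rm rep})$ converges in distribution to $(X_0,\sqrt3X_1)$, with $X_0,X_1$ independent standard normals. Both samples fall in the first case with probability tending to one. Hence
$$
\mathrm E\,p_{\rm hpc}\to\Pr(\sqrt3\,|X_1|\ge|X_0|)=\frac2\pi\arctan\sqrt3=\frac23,
$$
and the check is not calibrated.

**A tight center is not enough in an irregular model.** Let each observation be $N(\theta,1)$ with probability $e^{-\theta^2/2}$, and exactly zero otherwise. Under $\theta_0$ there are almost surely no zeros, and the log-likelihood is $n\bar y\theta-n\theta^2$ plus a constant. The second-derivative definition of information used by Moran et al. gives $I=2$.

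The posterior is $N(\hat\theta,1/(2n+1))$ with $\hat\theta=n\bar y/(2n+1)$. So Condition 2 holds and $\sqrt n\,\hat\theta$ is tight, but its limiting variance is $1/4$ rather than $1/2$. The diagnostic $d(\mathbf y)=\bar y$ satisfies Condition 1 by Lyapunov's theorem, with $\nu(\theta)=\theta e^{-\theta^2/2}$ and $\sigma=1$.

The calculation leading to (4) now gives independent centered normal limits, with variance $5/4$ for $Z_0$ and $3/2$ for the others. The differences $Z_1-Z_0$ and $Z_2-Z_0$ have correlation $5/11$. By (1) and the normal orthant formula,
$$
\mathrm E\,[p_{\rm hpc}^2]\to\frac14+\frac{\arcsin(5/11)}{2\pi}<\frac13,
$$
and again the check is not calibrated.
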